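\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Normal intervals for network driven sampling\\ when the central limit theorem fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals in Respondent-Driven Sampling are often calibrated with the normal distribution, although the estimators need not be asymptotically normal. This paper asks in which direction such an interval errs. For any finite network and any sequence of referral trees of bounded degree, every limit of the standardized error is either standard normal or has strictly lighter tails. The tail constant is computed exactly. It gives a necessary and sufficient condition for the central limit theorem on trees of arbitrary shape. Light tails only help at high confidence levels, and a second result locates these levels for two balanced blocks. Whatever the trees, a limit that is close to normal, but not normal, makes the interval under-cover below a single critical level and over-cover above it. The critical level tends to $2\Phi(\sqrt3)-1\approx 91.67\%$. In this regime the 95\% interval is conservative and the 90\% interval is not.
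\end{abstract}

\section{Introduction}

Network driven sampling reaches a population through its social ties. A few seeds are recruited directly, and each participant receives some coupons with which to recruit friends. The best known design of this kind is Respondent-Driven Sampling (RDS) \citep{heckathorn}. Its standard model is a Markov process indexed by the referral tree \citep{bp,gs}. Studies often report an estimate plus or minus a normal quantile times a standard error. This paper calls that the normal interval.

Previous research describes when this interval is justified if every participant makes $m$ referrals. The answer depends on the second eigenvalue $\lambda_2$ of the transition matrix. If $m\lambda_2^2<1$, then central limit theorems hold; see \citet{ks} for multitype branching processes, \citet{guyon} and \citet{bpd} for general state spaces, and \citet{lr} for RDS. If $m\lambda_2^2>1$, then the variance decays slowly \citep{rohe} and the limit distribution depends on the seed \citep{yan}.

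In the discussion of their simulations on a network with two blocks, \citet{lr} notice that the non-normal Q-Q plots are flatter than the diagonal. They read this as a sign that the normal interval over-covers, and give the 90\% level as an example. This paper asks whether there is a general law behind that observation. \emph{When the central limit theorem fails, must the normal interval be conservative, and at which levels?}

Theorem \ref{thm:tail} shows that the answer is yes at all sufficiently high levels, for every finite network, every node feature, and every sequence of trees of bounded degree. It assigns each participant a share of the variance. The slope at the two ends of the limiting Q-Q plot is $\sqrt v$, where $v\le1$ is the total of the shares that are individually negligible. Theorem \ref{thm:clt} deduces that the central limit theorem holds if and only if the largest share tends to zero. On irregular trees this condition is not a threshold in $\lambda_2$ (Proposition \ref{prop:window}).

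At conventional levels the answer can be no. For two balanced blocks, Theorem \ref{thm:cross} shows that mild non-normality makes the actual coverage cross the nominal coverage exactly once, near 91.67\%. It also gives a level beyond which the interval is asymptotically valid for all trees at once, with or without a central limit theorem. Proposition \ref{prop:skew} shows that above the threshold no such level exists for unbalanced blocks.

For trees of arbitrary shape, the closest earlier results appear to be the law of large numbers of \citet{weibel} and the concentration inequality of \citet{shriver}. On regular trees above the threshold, \citet{pr} prove a sub-Gaussian bound. These bounds do not compare the error with a normal variable \emph{of the same variance}, which is the comparison that determines coverage. Two balanced blocks give an Ising model. For Ising models, \citet{newman} and \citet{hnt} make this comparison for moments. Theorem \ref{thm:cross} builds on Newman's product formula to make it for tail probabilities on trees.

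\section{Notation}\label{sec:notation}

The population is $V=\{1,\dots,N\}$. Referrals follow a transition matrix $P$ that is reversible with respect to a positive distribution $\pi$, such as the random walk on a weighted graph. Its eigenvalues satisfy $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$. The eigenfunctions $f_1,\dots,f_N$ are orthonormal for $\langle f,g\rangle_\pi=\sum_i\pi_if(i)g(i)$, and $\|f\|$ is the corresponding norm. The node feature $y:V\to\mathbb R$ is not constant. Unless stated otherwise, it is centered so that $E_\pi(y)=0$.

To allow for several seeds, $\T$ is a finite deterministic forest of rooted trees, with $n$ nodes. The roots are the seeds, and every other node $\tau$ has a parent $p(\tau)$. Write $\sigma\succeq\tau$ if $\sigma$ is $\tau$ or a descendant of $\tau$, and $\sigma\succ\tau$ if also $\sigma\ne\tau$. Let $d(\sigma,\tau)$ be the graph distance and $|\tau|$ the distance from $\tau$ to its seed. Nodes in different trees are at infinite distance, with the convention $z^\infty=0$. In an $m$-tree of height $h$, nodes with $|\tau|<h$ have $m$ offspring and the others have none.

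In the $(\T,P)$-walk $\{X_\tau\}$, the seeds are independent draws from $\pi$, and each other $X_\tau$ is an independent transition from $X_{p(\tau)}$. By reversibility, the walk along any path of $\T$ is a stationary Markov chain with transition matrix $P$. Thus,
\begin{equation}\label{eq:cov}
|\operatorname{cov}(f(X_\sigma),g(X_\tau))|\le|\lambda_2|^{d(\sigma,\tau)}\|f\|\,\|g\|.
\end{equation}

For deterministic real weights $w_\tau$, not all zero, define
\[
S=\sum_{\tau\in\T}w_\tau y(X_\tau),\qquad s^2=\var(S).
\]
The sample average corresponds to $w_\tau=1$. Other weights give the wave-weighted sum of \citet{lr} and the generalized least squares estimator of \citet{rr}. An interval that extends $z$ standard errors on each side of the estimate misses its target when $|S|/s>z$. The nominal probability of a miss is $\Pr(|Z|>z)$, where $Z$ is standard normal with density $\varphi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$.

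In all limits, $P$ and $y$ are fixed, while the forest and the weights depend arbitrarily on an index $h\to\infty$. The index is usually suppressed. A \emph{limit law} is the distribution of a limit $L$ of $S/s$ along a subsequence.

\begin{definition}
Let $A_\tau(z)=\sum_{\sigma\succeq\tau}w_\sigma z^{d(\sigma,\tau)}$. Let $\theta_\tau(z)=1$ if $\tau$ is a seed and $\theta_\tau(z)=1-z^2$ otherwise. The \textbf{share} of $\tau$ is
\[
a_\tau=\frac1{s^2}\sum_{\ell=2}^N\langle y,f_\ell\rangle_\pi^2\,\theta_\tau(\lambda_\ell)A_\tau(\lambda_\ell)^2 .
\]
Denote the ordered shares by $a_{(1)}\ge a_{(2)}\ge\cdots$, padded with zeros.
\end{definition}

For unit weights, $A_\tau$ is the descendant generating function used by \citet{shriver}. Lemma \ref{lem:mart} shows that $s>0$ and $\sum_\tau a_\tau=1$. The share $a_\tau$ is the fraction of the variance that is due to the recruitment of participant $\tau$, including its effect on later waves.

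\section{Main Results}\label{sec:main}

The results in this section require \emph{either one} of the following conditions.

\medskip
(c1) There is an $m$, not depending on $h$, such that every node has at most $m$ offspring.

(c2) The weights are nonnegative, and $\lambda_\ell>0$ whenever $\langle y,f_\ell\rangle_\pi\ne0$.
\medskip

\noindent Condition (c1) holds in any study that limits the number of coupons. Condition (c2) places no restriction on the forests.

\begin{theorem}\label{thm:tail}
Suppose that (c1) or (c2) holds. Every subsequence has a further subsequence along which $S/s\to L$ in distribution and $a_{(j)}\to b_j$ for all $j$. Along any such subsequence, define $v=1-\sum_jb_j\in[0,1]$. Then $EL=0$, $EL^2=1$, and
\begin{equation}\label{eq:tail}
\lim_{z\to\infty}\frac{\log\Pr(L>z)}{z^2}=\lim_{z\to\infty}\frac{\log\Pr(L<-z)}{z^2}=-\frac1{2v},
\end{equation}
where the right side is $-\infty$ if $v=0$. If $v=1$, then $L$ is standard normal.
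\end{theorem}

There are therefore only two possibilities. If $v=1$, then the normal interval is asymptotically exact at every level. If $v<1$, then
\[
\frac{\Pr(|L|\ge z)}{\Pr(|Z|\ge z)}\to0\qquad\text{as } z\to\infty,
\]
and the interval is strictly conservative at all sufficiently high levels. In both cases, the $\Phi(z)$ quantile of $L$ is $(\sqrt v+o(1))z$ as $z\to\pm\infty$. So a non-normal Q-Q plot is always flatter than the diagonal at both ends.

Because $v$ can be read from the tails of $L$, Theorem \ref{thm:tail} also characterizes asymptotic normality.

\begin{theorem}\label{thm:clt}
Suppose that (c1) or (c2) holds. Then $S/s\to N(0,1)$ in distribution if and only if $\max_\tau a_\tau\to0$. If this condition fails, then no deterministic centering and scaling of $S$ has a non-degenerate normal limit.
\end{theorem}

For example, suppose that $y$ is an eigenfunction with eigenvalue $\lambda$. Let $\mathbb G(z)=n^{-2}\sum_{\sigma,\tau}z^{d(\sigma,\tau)}$ be the generating function that \citet{rohe} and \citet{lr} use to express the variance. Then the sample average is asymptotically normal if and only if
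\[
\max_\tau A_\tau(\lambda)^2=o\big(n^2\,\mathbb G(\lambda)\big).
\]
For any value of $\lambda$, both sides can be computed from the observed forest.

\begin{corollary}\label{cor:coupon}
Suppose that (c1) holds with $m\lambda_2^2\le1$ and that $n\to\infty$. Then the sample average is asymptotically normal, whatever the shape of the forests.
\end{corollary}

Theorem 2 of \citet{lr} treats 2-trees with $2\lambda_2^2<1$, under a symmetry condition and a contraction condition in the supremum norm. Corollary \ref{cor:coupon} needs neither condition and includes the boundary case.

\begin{remark}
Conditions (c1) and (c2) cannot both be dropped. Let $y$ take the values $-1,0,1$ on three states. Let the rows of $P$ be $(\frac13,\frac13,\frac13)$, $(\frac14,\frac12,\frac14)$ and $(\frac13,\frac13,\frac13)$, so that $\pi=(0.3,0.4,0.3)$ and $Py=0$. Suppose that one seed refers all other participants. Conditioning on the seed shows that the standardized sample average converges to a mixture of $N(0,10/9)$ and $N(0,5/6)$, whose tails are heavier than those of $Z$. The finite population is also essential. For a Gaussian autoregression, $S$ is exactly normal whatever the shares.
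\end{remark}

\subsection{Extension to the Volz-Heckathorn estimator}

Let $P$ be the simple random walk on a graph with average degree $\bar d$. In this subsection $y$ is not centered, and the target is $\mu=N^{-1}\sum_iy(i)$. The estimator of \citet{vh} is
\[
\hat\mu_{VH}=\frac{\sum_\tau y(X_\tau)/\deg(X_\tau)}{\sum_\tau1/\deg(X_\tau)} .
\]

\begin{corollary}\label{cor:vh}
Suppose that (c1) holds and $n\to\infty$. Define $s$ and the shares from unit weights and the node feature $(y-\mu)/\deg$. Then the conclusions of Theorem \ref{thm:tail}, the equivalence in Theorem \ref{thm:clt}, and Corollary \ref{cor:coupon} hold with $n(\hat\mu_{VH}-\mu)/(\bar ds)$ in place of $S/s$.
\end{corollary}

\subsection{Illustrating the shares with a blockmodel}\label{sec:block}

Suppose that there are two blocks, and that both the node feature and the referral probabilities depend only on block membership \citep{gs,lr}. One may then take $N=2$ and $y=f_2$. Suppose that $\lambda=\lambda_2\in(0,1)$ and that the weights are all one. This is called the \emph{two-block model} below. It is \emph{balanced} if $\pi=(\frac12,\frac12)$. In that case $y=\pm1$, and a referral stays in its block with probability $(1+\lambda)/2$.

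Let $\T$ consist of $k$ disjoint $m$-trees of height $h$, with $m\lambda^2>1$. Then $A_\tau(\lambda)=\sum_{i=0}^{h-|\tau|}(m\lambda)^i$. The ratio of this quantity to its value at a seed is at most $(m\lambda)^{-|\tau|}$ and converges to that bound. By dominated convergence, $v=0$ and the share of each seed converges to
\begin{equation}\label{eq:seed}
b_1=\frac1k\Big(1+(1-\lambda^2)\sum_{j\ge1}(m\lambda^2)^{-j}\Big)^{-1}=\frac{m\lambda^2-1}{k(m-1)\lambda^2}.
\end{equation}
For the same reason, the orthogonal expansion of $S/s$ in Lemma \ref{lem:mart} converges in $L^2$. Denote the limit by $L_{k,m,\lambda}$. By Theorem \ref{thm:tail}, it is not normal.

On regular trees this recovers the usual threshold. On other forests, increasing the dependence can restore the central limit theorem.

\begin{proposition}\label{prop:window}
In the two-block model, let $\T$ consist of one $3$-tree of height $h$ together with $h$ copies of the $2$-tree of height $2h$. Then the sample average fails to be asymptotically normal if and only if $2/3<\lambda<3/4$.
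\end{proposition}

\section{Comparing the actual coverage to the nominal coverage}\label{sec:coverage}

Theorem \ref{thm:tail} does not say how high the level must be. The next theorem addresses this for the balanced two-block model, on arbitrary forests with a bounded number of coupons.

\begin{theorem}\label{thm:cross}
Fix $m\ge2$ and $\Lambda<1$. There are positive constants $\kappa_0$, $C$ and $z_0$, depending only on $m$ and $\Lambda$, with the following property. Consider the balanced two-block model with $\lambda\le\Lambda$, on forests that satisfy (c1) and have $n\to\infty$. Let $L$ and $b_1$ be as in Theorem \ref{thm:tail}, suppose that $L$ is not normal, and define $\kappa=(3-EL^4)/12$.

(a) $L$ has a continuous density and $0<\kappa\le b_1/(1-\lambda)^2$.

(b) If $\kappa\le\kappa_0$, then there is a $z^*$ with $|z^*-\sqrt3|\le C\sqrt\kappa$ such that
\begin{align*}
\Pr(|L|>z)&>\Pr(|Z|>z)\qquad\text{for all } 0<z<z^*,\\
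\Pr(|L|>z)&<\Pr(|Z|>z)\qquad\text{for all } z>z^*.
\end{align*}

(c) Whatever the value of $\kappa$, $\Pr(|L|>z)<\Pr(|Z|>z)$ for all $z\ge z_0$.
\end{theorem}

The proof shows that
\begin{equation}\label{eq:edge}
\Pr(|L|>z)-\Pr(|Z|>z)=\kappa z(3-z^2)\varphi(z)+O(\kappa^{3/2}).
\end{equation}
The leading term is the classical kurtosis term of an Edgeworth expansion, and it explains the number $\sqrt3$. However, \eqref{eq:edge} does not determine the sign for large $z$. The main work is to exclude a second crossing, uniformly over all forests.

Because the forests are arbitrary, part (c) gives a guarantee that needs no central limit theorem. For every $z\ge z_0$,
\begin{equation}\label{eq:uniform}
\limsup_{n\to\infty}\ \max_{\T}\ \Pr(|S|/s>z)\le\Pr(|Z|>z),
\end{equation}
where the maximum is over forests with $n$ nodes and at most $m$ offspring per node. To see this, apply the theorem to the limit laws along a sequence of maximizers.

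By part (a), part (b) applies whenever the largest limiting share is small but positive. The next proposition returns to regular trees.

\begin{proposition}\label{prop:ninety}
Consider the balanced two-block model on $k$ disjoint $m$-trees of height $h\to\infty$, with $m\lambda^2>1$.

(a) Suppose that $k=1$ and $\lambda$ is sufficiently close to $1/\sqrt m$, or that $\lambda$ is arbitrary and $k$ is sufficiently large. Then the limiting coverage of the 90\% interval is strictly below 90\%, while every interval of level at least 92\% is strictly conservative.

(b) As $\lambda\to1$, the limiting coverage of the 90\% interval tends to 75\% if $k=3$, and that of the 95\% interval tends to 87.5\% if $k=4$. For every level, there are $k$ and $\lambda$ for which the interval under-covers in the limit.
\end{proposition}

The shortfall in (a) is small; by \eqref{eq:edge}, it is about $0.05\kappa$. Part (b) shows that a severe bottleneck can make it large, and that $z_0$ must depend on $\Lambda$. The last result shows that \eqref{eq:uniform} also requires balance.

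\begin{proposition}\label{prop:skew}
Consider an unbalanced two-block model with $m\lambda^2>1$. Then \eqref{eq:uniform} fails for every sufficiently large $z$.
\end{proposition}

This does not conflict with Theorem \ref{thm:tail}, because the forests in Proposition \ref{prop:skew} are chosen after the level.

\section{Discussion}

The flat ends of the Q-Q plots in \citet{lr} are not specific to their simulation. With a finite population and a bounded number of coupons, normality can fail only because some individual recruitments keep a positive share of the variance. Each such recruitment has a bounded effect. It widens the interval, but it does not contribute to the tail constant. At moderate levels the direction of the error can be reversed, and so a flat Q-Q plot does not justify a 90\% interval.

All of the results concern the true standard error. Common estimators of the standard error can be too small \citep{lr}, which is a separate source of under-coverage. The results also use the Markov model, in which sampling is with replacement and the seeds are stationary.

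The constants $\kappa_0$ and $z_0$ have not been evaluated. In particular, Theorem \ref{thm:cross} does not locate the crossing for a single 2-tree with $\lambda=0.8$ or $0.9$, the values that Li and Rohe simulated. It seems plausible that, for balanced blocks and a single $m$-tree, the 95\% interval is conservative for every $\lambda>1/\sqrt m$. That statement is not proved here.

\appendix

\section{Proof of Theorems \ref{thm:tail} and \ref{thm:clt} and their corollaries}

The proof writes $S/s$ as a martingale with one increment for each participant. The increments with negligible shares have a normal sum. The sum of the others has tails lighter than those of every normal distribution. The martingale is the tree version of the one that \citet{sv} use for inhomogeneous chains. The treatment of the large increments follows a classical argument for random signs; see \citet{ms}.

Define $g_\tau=A_\tau(P)y=\sum_{\sigma\succeq\tau}w_\sigma P^{d(\sigma,\tau)}y$. Then $E_\pi(g_\tau)=0$ and
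\begin{equation}\label{eq:rec}
g_\tau=w_\tau y+\sum_{\sigma:p(\sigma)=\tau}Pg_\sigma .
\end{equation}
Let $\xi_\tau=s^{-1}\big(g_\tau(X_\tau)-Pg_\tau(X_{p(\tau)})\big)$, where the second term is omitted for seeds. For $D\subset\T$, write $a(D)=\sum_{\tau\in D}a_\tau$. Reveal the $X_\tau$ one at a time, in an order where parents precede their offspring.

\begin{lemma}\label{lem:mart}
The $\xi_\tau$ are martingale differences with $\sum_\tau\xi_\tau=S/s$ and $E\xi_\tau^2=a_\tau$. In particular, $\sum_\tau a_\tau=1$. With $K=2\big((1-\lambda_2^2)\min_i\pi_i\big)^{-1/2}$,
\begin{equation}\label{eq:share}
(1-\lambda_2^2)\|g_\tau\|^2\le s^2a_\tau\le\|g_\tau\|^2,\qquad|\xi_\tau|\le K\sqrt{a_\tau}.
\end{equation}
If $a(D)\le\epsilon$, then for all $x>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big(\Big|\sum_{\tau\in D}\xi_\tau\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2K^2\epsilon}\Big).
\end{equation}
\end{lemma}

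\begin{proof}
Given the earlier nodes, $X_\tau$ has distribution $P(X_{p(\tau)},\cdot)$, or $\pi$ if $\tau$ is a seed. This gives the martingale property. By \eqref{eq:rec}, the unnormalized increments sum to $S$. Their variances are $\|g_\tau\|^2$ for seeds and $\|g_\tau\|^2-\|Pg_\tau\|^2$ otherwise. A deepest node with $w_\tau\ne0$ has $g_\tau=w_\tau y\neq0$, so $s>0$. Expanding the variances in the eigenfunctions gives $E\xi_\tau^2=a_\tau$ and the first part of \eqref{eq:share}. The second part follows from $\|Pg\|_\infty\le\|g\|_\infty\le(\min_i\pi_i)^{-1/2}\|g\|$. Finally, \eqref{eq:azuma} is the Azuma-Hoeffding inequality.
\end{proof}

The next lemma is the only place where the proofs of the two theorems use (c1) or (c2).

\begin{lemma}\label{lem:local}
Suppose that (c1) or (c2) holds. For every $r$ there is a constant $C_r$, not depending on $h$ or $\tau$, such that $\sum_{\sigma:d(\sigma,\tau)\le r}\sqrt{a_\sigma}\le C_r$.
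\end{lemma}

\begin{proof}
Under (c1), the sum has at most $(r+1)(m+1)^r$ terms, each at most one.

Under (c2), let $\rho>0$ be the smallest $\lambda_\ell$ with $\langle y,f_\ell\rangle_\pi\ne0$, and define
\[
\gamma_\sigma=\sum_{\ell\ge2}|\langle y,f_\ell\rangle_\pi|A_\sigma(\lambda_\ell).
\]
All terms are nonnegative, so $\|g_\sigma\|\le\gamma_\sigma\le\sqrt N\|g_\sigma\|$. Since $A_\tau(z)=w_\tau+z\sum_{p(\sigma)=\tau}A_\sigma(z)$, it follows that $\sum_{p(\sigma)=\tau}\gamma_\sigma\le\gamma_\tau/\rho$. Let $\tau'$ be the ancestor of $\tau$ at distance $\min(r,|\tau|)$. Every node within distance $r$ of $\tau$ lies at most $2r$ generations below $\tau'$. Hence, by \eqref{eq:share},
\[
\sum_{\sigma:d(\sigma,\tau)\le r}\sqrt{a_\sigma}\le\frac{2r+1}{\rho^{2r}}\,\frac{\gamma_{\tau'}}s\le\frac{2r+1}{\rho^{2r}}\sqrt{\frac N{1-\lambda_2^2}}.\qedhere
\]
\end{proof}

The following form of the martingale central limit theorem is used next \citep[Corollary 3.1 and the remarks after it]{hh}. Suppose that the differences in a martingale array are bounded by constants tending to zero, and that the sum of their conditional variances converges in probability to a constant $v$. Then the row sums converge to $N(0,v)$.

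\begin{lemma}\label{lem:small}
Suppose that (c1) or (c2) holds. If $D=D_h$ satisfies $\max_{\tau\in D}a_\tau\to0$ and $a(D)\to v$, then $\sum_{\tau\in D}\xi_\tau\to N(0,v)$ in distribution.
\end{lemma}

\begin{proof}
By \eqref{eq:share}, the increments in $D$ tend to zero uniformly. Let $\nu_\tau$ be the conditional variance of $\xi_\tau$. It has mean $a_\tau$ and lies in $[0,K^2a_\tau]$. It is constant if $\tau$ is a seed and is a function of $X_{p(\tau)}$ otherwise. Therefore $|\operatorname{cov}(\nu_\sigma,\nu_\tau)|\le K^4a_\sigma a_\tau$. If $d(\sigma,\tau)>r+2$, then \eqref{eq:cov} improves this by the factor $|\lambda_2|^r$. Lemma \ref{lem:local} now gives
\[
\var\Big(\sum_{\tau\in D}\nu_\tau\Big)\le K^4\Big(|\lambda_2|^r+C_{r+2}\max_{\sigma\in D}\sqrt{a_\sigma}\Big).
\]
Let $h\to\infty$ and then $r\to\infty$. This shows that $\sum_{\tau\in D}\nu_\tau\to v$ in probability.
\end{proof}

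\begin{proof}[\textbf{Proof of Theorem \ref{thm:tail}}]
By \eqref{eq:azuma} with $D=\T$, the variables $S/s$ are uniformly sub-Gaussian. Tightness and a diagonal argument give the subsequence. All moments converge along it, so $EL=0$ and $EL^2=1$. Fatou's lemma gives $\sum_jb_j\le1$.

Choose $k_h\to\infty$ so slowly that $\sum_{j\le k_h}|a_{(j)}-b_j|\to0$. Let $B_h$ contain the nodes with the $k_h$ largest shares, or all nodes if $n<k_h$. Define
\[
M_h=\sum_{\tau\in B_h}\xi_\tau,\qquad R_h=\sum_{\tau\notin B_h}\xi_\tau .
\]
The shares outside $B_h$ are at most $1/k_h$, and their sum tends to $v$. By Lemma \ref{lem:small}, $R_h\to N(0,v)$. Pass to a further subsequence along which $(M_h,R_h)$ converges in distribution to a pair $(M,R)$. Then $L$ is distributed as $M+R$, and $R\sim N(0,v)$. If $v=1$, then $EM_h^2=a(B_h)\to0$, and so $L$ is standard normal.

Fix $\epsilon>0$ and choose $k$ with $\sum_{j>k}b_j<\epsilon$. By \eqref{eq:share} and the Cauchy-Schwarz inequality, the $k$ nodes with the largest shares contribute at most $K\sqrt k$ to $|M_h|$. For large $h$, the rest of $B_h$ has total share at most $\epsilon$. Applying \eqref{eq:azuma} and passing to the limit,
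\[
\Pr(|M|>K\sqrt k+x)\le2\exp\Big(-\frac{x^2}{2K^2\epsilon}\Big)\qquad\text{for all }x>0.
\]
Since $\epsilon$ is arbitrary, $z^{-2}\log\Pr(|M|>z)\to-\infty$.

Whatever the dependence between $M$ and $R$, every $\eta\in(0,1)$ satisfies
\begin{align*}
\Pr(L>z)&\le\Pr(R>(1-\eta)z)+\Pr(|M|>\eta z),\\
\Pr(L>z)&\ge\Pr(R>(1+\eta)z)-\Pr(|M|>\eta z).
\end{align*}
If $v=0$, then $R=0$ and the first line proves the claim for the upper tail. If $v>0$, then in each line the term with $M$ is negligible compared to the term with $R$. Thus, every limit point of $z^{-2}\log\Pr(L>z)$ lies between $-(1+\eta)^2/(2v)$ and $-(1-\eta)^2/(2v)$. Let $\eta\to0$. The lower tail is handled in the same way.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}}]
If $a_{(1)}\to0$, then $v=1$ along every subsequence in Theorem \ref{thm:tail}, and so $S/s\to N(0,1)$. Otherwise, one such subsequence has $b_1>0$ and hence $v<1$. Its limit $L$ has mean zero and variance one, and by \eqref{eq:tail} it is not normal. If another centering and scaling of $S$ had a non-degenerate normal limit, then the convergence of types theorem would force $L$ to be normal.
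\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:coupon}}]
By \eqref{eq:share}, $\sum_\tau\|g_\tau\|^2\le s^2/(1-\lambda_2^2)$. By \eqref{eq:rec} and the Cauchy-Schwarz inequality, $n\|y\|^2\le2(m+1)\sum_\tau\|g_\tau\|^2$. Hence $s\to\infty$.

Fix $J\ge1$ and a node $\tau$. Let $D_j$ be the set of descendants of $\tau$ at distance $j$, so that $|D_j|\le m^j$. For $1\le j\le J$, iterating \eqref{eq:rec} gives
\[
\|g_\tau\|\le Jm^J\|y\|+|\lambda_2|^j\sum_{\sigma\in D_j}\|g_\sigma\|\le Jm^J\|y\|+\Big(\sum_{\sigma\in D_j}\|g_\sigma\|^2\Big)^{1/2},
\]
where the last step uses $m\lambda_2^2\le1$. The sets $D_j$ are disjoint. So for some $j\le J$, the last sum is at most $s^2/(J(1-\lambda_2^2))$. It follows that $\limsup_h\max_\tau a_\tau\le1/(J(1-\lambda_2^2))$. Let $J\to\infty$ and apply Theorem \ref{thm:clt}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:vh}}]
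Because $\pi_i=\deg(i)/(N\bar d)$, the feature $(y-\mu)/\deg$ is centered and $E_\pi(\bar d/\deg)=1$. With $S$ defined from this feature,
\[
\frac{n(\hat\mu_{VH}-\mu)}{\bar ds}=\frac Ss\Big(\frac1n\sum_\tau\frac{\bar d}{\deg(X_\tau)}\Big)^{-1}.
\]
By \eqref{eq:cov}, the average in parentheses has variance at most $\bar d^{\,2}\big(|\lambda_2|^r+(r+1)(m+1)^r/n\big)$ for every $r$. It therefore tends to one in probability, and Slutsky's lemma completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:cross}}

The proof has two ingredients. The Lee-Yang theorem gives a product formula for $Ee^{tL}$, which controls this function for $|t|$ up to the order $\kappa^{-1/2}$. A recursion on the forest shows that the characteristic function decays faster than exponentially, which controls the rest of the inversion integral.

In this section, $c$ and $C$ are positive constants that depend only on $m$ and $\Lambda$ and may change from line to line. Write $\theta_\tau=\theta_\tau(\lambda)$ and $x_\tau=A_\tau(\lambda)/s$, so that $a_\tau=\theta_\tau x_\tau^2$. Let $\chi(u)=Ee^{iuS/s}$.

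\subsection{The characteristic function}

Let $F(\beta)$ be the continuous argument of $\cos\beta+i\lambda\sin\beta$ with $F(0)=0$. Then $F(\beta+\pi)=F(\beta)+\pi$, and $F(\beta)=\arctan(\lambda\tan\beta)$ for $|\beta|<\pi/2$. This circle map is familiar from the study of Lee-Yang zeros on regular trees \citep{chio}. For real $u$, define phases from the leaves upward by
\begin{equation}\label{eq:phase}
\psi_\tau=\frac us+\sum_{\sigma:p(\sigma)=\tau}F(\psi_\sigma).
\end{equation}

\begin{lemma}\label{lem:cf}
For all real $u$, $\chi(u)^2=\prod_\tau(1-\theta_\tau\sin^2\psi_\tau)$. Moreover,
\[
\frac{3-E(S/s)^4}{12}\le\frac{a_{(1)}}{(1-\lambda)^2}.
\]
\end{lemma}

\begin{proof}
For a node $\sigma$ that is not a seed, and $\varepsilon=\pm1$,
\[
E\big(e^{i\psi y(X_\sigma)}\mid y(X_{p(\sigma)})=\varepsilon\big)=\cos\psi+i\varepsilon\lambda\sin\psi=(1-\theta_\sigma\sin^2\psi)^{1/2}e^{i\varepsilon F(\psi)}.
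\]
Induction from the leaves then gives
\[
E\Big(\exp\Big(\frac{iu}s\sum_{\sigma\succeq\tau}y(X_\sigma)\Big)\,\Big|\,y(X_\tau)=\varepsilon\Big)=e^{i\varepsilon\psi_\tau}\prod_{\sigma\succ\tau}(1-\theta_\sigma\sin^2\psi_\sigma)^{1/2}.
\]
At a seed, averaging over $\varepsilon$ replaces $e^{i\varepsilon\psi_\tau}$ by $\cos\psi_\tau$. Multiplying over the seeds proves the product formula.

Near zero, $F(\beta)=\lambda\beta+\lambda(1-\lambda^2)\beta^3/3+O(\beta^5)$. For a fixed forest, \eqref{eq:phase} therefore gives
\[
\psi_\tau=ux_\tau+u^3x_\tau'+O(u^5),\qquad x'_\tau=\frac13\sum_{\sigma\succ\tau}\lambda^{d(\sigma,\tau)}x_\sigma a_\sigma .
\]
Comparing the coefficients of $u^4$ in the logarithm of the product formula,
\[
\frac{3-E(S/s)^4}{12}=\sum_\tau\theta_\tau\Big(2x_\tau x'_\tau+\Big(\frac{\theta_\tau}2-\frac13\Big)x_\tau^4\Big).
\]
Each node has at most one ancestor at each distance, and $\sum_\sigma a_\sigma=1$. So the right side is at most
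\[
\Big(\frac{2\lambda}{3(1-\lambda)}+\frac16\Big)\max_\tau x_\tau^2\le\frac1{1-\lambda}\cdot\frac{a_{(1)}}{1-\lambda^2}.\qedhere
\]
\end{proof}

The next lemma is where the bound on the number of coupons enters. It is important that the exponent $q$ is strictly larger than one.

\begin{lemma}\label{lem:decay}
Fix $q=q(m,\Lambda)\in(1,2]$ such that $\Lambda m^{1-1/q}<1$. Then
\[
|\chi(u)|\le\exp\big(-c\min(u^2,|u|^q)\big)\qquad\text{for }|u|\le s.
\]
\end{lemma}

\begin{proof}
Let $\beta_\tau\in(-\pi/2,\pi/2]$ be congruent to $\psi_\tau$ modulo $\pi$. In this proof, norms are with respect to counting measure on $\T$. Since $|\sin\beta_\tau|\ge2|\beta_\tau|/\pi$ and $\theta_\tau\ge1-\Lambda^2$, Lemma \ref{lem:cf} gives
\begin{equation}\label{eq:beta}
|\chi(u)|\le\exp(-c\|\beta\|_2^2).
\end{equation}

Define the operator $(\mathcal O\beta)_\tau=\sum_{p(\sigma)=\tau}\beta_\sigma$ and the remainder
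\[
r_\tau=\beta_\tau-u/s-\lambda(\mathcal O\beta)_\tau .
\]
Because $|u|\le s$ and there are at most $m$ offspring, $|r_\tau|\le C$. Moreover,
\begin{equation}\label{eq:rem}
|r_\tau|\le C\sum_{\sigma:p(\sigma)=\tau}\beta_\sigma^2 .
\end{equation}
Indeed, if some offspring has $|\beta_\sigma|>1/(2m)$, then \eqref{eq:rem} follows from $|r_\tau|\le C$. Otherwise, because $|F(\beta_\sigma)|\le|\beta_\sigma|$, the number $u/s+\sum_{p(\sigma)=\tau}F(\beta_\sigma)$ has absolute value at most $3/2<\pi/2$. By \eqref{eq:phase} it is congruent to $\psi_\tau$, and so it equals $\beta_\tau$. Then \eqref{eq:rem} follows from $|F(\beta_\sigma)-\lambda\beta_\sigma|\le C\beta_\sigma^2$.

These two bounds on $r_\tau$ give $\|r\|_q^q\le C\|r\|_1\le C\|\beta\|_2^2$. By H\"older's inequality, $\mathcal O$ has norm at most $m^{1-1/q}$ on $\ell^q$. So $(I-\lambda\mathcal O)^{-1}$ has norm at most $C$ on $\ell^q$. Every coordinate of $(I-\lambda\mathcal O)x$ equals $1/s$, which implies that $\beta-ux=(I-\lambda\mathcal O)^{-1}r$. Finally, $\|x\|_2^2\ge\sum_\tau a_\tau=1$. Hence,
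\[
|u|\le\|ux\|_2\le\|\beta\|_2+\|\beta-ux\|_q\le\|\beta\|_2+C\|\beta\|_2^{2/q}.
\]
One of the last two terms is at least $|u|/2$. Thus $\|\beta\|_2^2\ge c\min(u^2,|u|^q)$, and \eqref{eq:beta} completes the proof.
\end{proof}

All covariances in the model are nonnegative, so $s^2\ge n\to\infty$. Consequently, every limit law satisfies
\begin{equation}\label{eq:decay}
|Ee^{iuL}|\le e^{-c|u|^q}\qquad\text{for all }|u|\ge1 .
\end{equation}

\subsection{The product formula}

The signs $y(X_\tau)$ form a ferromagnetic Ising model on $\T$, with no external field and with coupling $\tanh^{-1}\lambda$. Two classical results apply.

\begin{theorem}[\citealp{ly}; \citealp{newman}, Proposition 2]\label{thm:ly}
(1) If $S$ is the sum of the spins in a finite ferromagnetic Ising model with no external field, then all zeros of $t\mapsto Ee^{tS}$ are purely imaginary.

(2) Suppose that $L$ is symmetric, that $|Ee^{tL}|\le C'e^{C'|t|^2}$ for some $C'$ and all complex $t$, and that all zeros of $Ee^{tL}$ are purely imaginary. Then $Ee^{tL}=e^{\alpha_0t^2}\prod_{j\ge1}(1+\alpha_jt^2)$ for a summable sequence $\alpha_j\ge0$.
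\end{theorem}

By \eqref{eq:azuma}, $Ee^{tS/s}\to Ee^{tL}$ locally uniformly on $\mathbb C$, and the limit satisfies the growth bound in (2). By Hurwitz's theorem, its zeros are purely imaginary; this closure argument appears in \citet{nw}. Since $EL^2=1$, the $\alpha_j$ with $j\ge0$ sum to $1/2$. Therefore,
\begin{equation}\label{eq:product}
Ee^{tL}=e^{t^2/2}H(t),\qquad H(t)=\prod_{j\ge1}(1+\alpha_jt^2)e^{-\alpha_jt^2},\qquad\kappa=\sum_{j\ge1}\alpha_j^2 .
\end{equation}
The last identity follows by comparing fourth cumulants.

\begin{lemma}\label{lem:H}
Suppose that $\kappa>0$. Let $U=\kappa^{-1/2}/4$ and $Q(z)=-\log H(z)$.

(i) For all complex $t$,
\[
|H(t)|\le e^{\kappa|t|^4/2},\qquad|H(t)-1+\kappa t^4/2|\le C\kappa^{3/2}|t|^6e^{\kappa|t|^4/2}.
\]

(ii) For $z>0$,
\[
Q(z)\ge\sum_{j\ge1}\frac{\alpha_j^2z^4}{2(1+\alpha_jz^2)}\ge\frac{\kappa z^4}{2(1+\sqrt\kappa z^2)}.
\]

(iii) For $1\le z\le U$ and $|u|\le U$,
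\[
|H(z+iu)-H(z)|\le\frac4z\,Q(z)e^{-Q(z)}\,|u|(1+u^2)^2e^{u^2/4}.
\]
\end{lemma}

\begin{proof}
For complex $\zeta$, the identity $|1+\zeta|^2=1+2\Re\zeta+|\zeta|^2$ gives
\begin{equation}\label{eq:elem}
|1+\zeta|\le e^{\Re\zeta+|\zeta|^2/2}.
\end{equation}
This proves the first bound in (i). As a function of $\zeta=\sqrt\kappa t^2$, $H$ is entire, is bounded by $e^{|\zeta|^2/2}$, and has a Taylor series that begins with $1-\zeta^2/2$. The second bound follows from the maximum principle applied to $(H-1+\zeta^2/2)/\zeta^3$ when $|\zeta|\le1$, and from the triangle inequality when $|\zeta|>1$.

Part (ii) follows from $x-\log(1+x)\ge x^2/(2(1+x))$ for $x\ge0$, together with $\alpha_j\le\sqrt\kappa$.

For (iii), let $t=z+iu$. Apply \eqref{eq:elem} to $\zeta_j=\alpha_j(t^2-z^2)/(1+\alpha_jz^2)$ to obtain
\[
\log\frac{|H(t)|}{H(z)}\le\sum_j\Big(\alpha_ju^2+\Re\zeta_j+\frac{|\zeta_j|^2}2\Big)\le\kappa u^2\Big(3z^2+\frac{u^2}2\Big)\le\frac{u^2}4 .
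\]
Next, $|1+\alpha_jt^2|\ge|t|\,\Re(t^{-1}+\alpha_jt)\ge z(1+\alpha_jz^2)/|t|$. By (ii) and $z\ge1$,
\[
\Big|\frac{H'(t)}{H(t)}\Big|=\Big|\sum_j\frac{2\alpha_j^2t^3}{1+\alpha_jt^2}\Big|\le\frac{4|t|^4}{z^5}Q(z)\le\frac4zQ(z)(1+u^2)^2 .
\]
Together, these bound $|H'|$ on the segment from $z$ to $z+iu$. Integrating along it proves (iii).
\end{proof}

\subsection{Proof of the single crossing}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cross}}]
By \eqref{eq:decay}, $L$ has a continuous density. By \eqref{eq:product}, $\kappa>0$ unless $L$ is normal. The upper bound on $\kappa$ follows from Lemma \ref{lem:cf} and the convergence of moments. This proves (a).

Because $L$ is symmetric, it remains to study the sign of $\Delta(z)=\Pr(L>z)-\bar\Phi(z)$. Fourier inversion gives
\begin{equation}\label{eq:inv}
\Delta(z)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{t^2/2-tz}\,\frac{H(t)-1}t\,dt .
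\end{equation}
The integrand is entire. The argument below uses the standard facts
\begin{equation}\label{eq:mills}
\bar\Phi(z)=\frac{e^{-z^2/2}}{2\pi}\int_{-\infty}^\infty\frac{e^{-u^2/2}}{z+iu}\,du,\qquad\bar\Phi(z)>\frac{e^{-z^2/2}}{6z}\qquad(z\ge1).
\end{equation}
Let $z_2=\kappa^{-1/4}\log(1/\kappa)$. An absolute constant $z_1\ge2$ is chosen in Step 2. The phrase ``for small $\kappa$'' means for $\kappa$ below a constant that depends only on $m$ and $\Lambda$. For small $\kappa$, $z_1\le z_2\le U$.

\medskip
\emph{Step 1: large $z$.} Markov's inequality gives $\Pr(L>z)\le e^{-z^2}Ee^{zL}=e^{-z^2/2-Q(z)}$. By Lemma \ref{lem:H}(ii), $Q(z)\ge\sqrt\kappa z^2/4$ when $\sqrt\kappa z^2\ge1$. Comparing with \eqref{eq:mills} shows that, for every $\kappa>0$,
\begin{equation}\label{eq:far}
\Delta(z)<0\qquad\text{whenever }z\ge1\text{ and }\sqrt\kappa\,z^2\ge4\log(6z).
\end{equation}
The function $z^2/\log(6z)$ increases on $[1,\infty)$. So for small $\kappa$, \eqref{eq:far} covers all $z\ge z_2$.

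\medskip
\emph{Step 2: intermediate $z$.} Let $1\le z\le z_2$. By \eqref{eq:decay}, the part of \eqref{eq:inv} with $|t|>U$ is at most $Ce^{-cU^q}$ in absolute value. Replace the segment from $-iU$ to $iU$ by the other three sides of the rectangle with corners $\pm iU$ and $z\pm iU$.

On the horizontal sides, $|e^{t^2/2-tz}|\le e^{-U^2/2}$ and $U\le|t|\le\sqrt2U$. Lemma \ref{lem:H}(i) gives $|H(t)|\le e^{U^2/8}$ there. These sides have length at most $U$, so they contribute at most $Ce^{-3U^2/8}$. On the vertical side $t=z+iu$, the exponent $t^2/2-tz$ equals $-z^2/2-u^2/2$. Write $H(t)-1=(H(z)-1)+(H(t)-H(z))$, and use \eqref{eq:mills} and $0<H(z)\le1$. This gives
\begin{align*}
\Delta(z)={}&-(1-e^{-Q(z)})\bar\Phi(z)\\
&+\frac{e^{-z^2/2}}{2\pi}\int_{-U}^Ue^{-u^2/2}\,\frac{H(z+iu)-H(z)}{z+iu}\,du+O(e^{-cU^q}).
\end{align*}
By Lemma \ref{lem:H}(iii) and \eqref{eq:mills}, the term with the integral has absolute value at most $C_1z^{-1}Q(z)e^{-Q(z)}\bar\Phi(z)$, where $C_1\ge1$ is an absolute constant. Set $z_1=2C_1$. Since $Qe^{-Q}\le1-e^{-Q}$, every $z\in[z_1,z_2]$ satisfies
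\[
\Delta(z)\le-\tfrac12(1-e^{-Q(z)})\bar\Phi(z)+C\exp(-c\kappa^{-q/2}).
\]
Lemma \ref{lem:H}(ii) gives $Q(z)\ge\kappa/4$. For small $\kappa$, the first term therefore has absolute value at least
\[
\frac\kappa{16}\bar\Phi(z_2)\ge\exp\big(-\kappa^{-1/2}\log^2(1/\kappa)\big).
\]
Because $q>1$, this exceeds the second term for small $\kappa$. Thus, $\Delta<0$ on $[z_1,z_2]$.

\medskip
\emph{Step 3: bounded $z$.} In \eqref{eq:inv}, and in its derivative with respect to $z$, replace $H(t)-1$ by $-\kappa t^4/2$. For $t=iu$ with $|u|\le U$, the exponent in Lemma \ref{lem:H}(i) is at most $u^2/32$. So the error from this range is at most $C\kappa^{3/2}$. By \eqref{eq:decay}, the error from $|u|>U$ is at most $Ce^{-cU^q}\le C\kappa^{3/2}$. Moreover,
\[
\frac1{2\pi i}\int_{-i\infty}^{i\infty}t^3e^{t^2/2-tz}\,dt=-\varphi'''(z)=(z^3-3z)\varphi(z).
\]
With $\Delta_0(z)=\frac12z(3-z^2)\varphi(z)$, it follows that
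\[
\sup_z|\Delta(z)/\kappa-\Delta_0(z)|+\sup_z|\Delta'(z)/\kappa-\Delta_0'(z)|\le C\sqrt\kappa .
\]
In particular, \eqref{eq:edge} holds. The only zeros of $\Delta_0$ in $[0,z_1]$ are $0$ and $\sqrt3$, and both are simple. By symmetry, $\Delta(0)=0$. For small $\kappa$, the function $\Delta$ therefore has exactly one zero $z^*$ in $(0,z_1]$. It is positive on $(0,z^*)$ and negative on $(z^*,z_1]$, and $|z^*-\sqrt3|\le C\sqrt\kappa$.

\medskip
Choose $\kappa_0$ small enough for all three steps. This proves (b). For (c), choose $z_0>z_1$ with $\sqrt{\kappa_0}\,z_0^2\ge4\log(6z_0)$. If $\kappa\le\kappa_0$, then (c) follows from (b). Otherwise it follows from \eqref{eq:far}.
\end{proof}

\section{Proofs of Propositions \ref{prop:window}, \ref{prop:ninety} and \ref{prop:skew}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:window}}]
By Lemma \ref{lem:mart}, the sum over an $m$-tree of height $r$ has variance of order
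\[
\sum_{j=0}^rm^{r-j}\Big(\sum_{i=0}^j(m\lambda)^i\Big)^2 .
\]
For $m\ge2$, this is of order $m^r$, $rm^r$ or $(m\lambda)^{2r}$, according to whether $m\lambda^2$ is below, equal to, or above one. Let $s_2^2$ be the total variance from the 2-trees, and $s_3^2$ the variance from the 3-tree. Then $s_2^2$ is of order $h\max(4,16\lambda^4)^h$, with an extra factor $h$ if $2\lambda^2=1$. Similarly, $s_3^2$ is of order $(9\lambda^2)^h$ if $3\lambda^2>1$, and is $O(h3^h)$ otherwise.

If $2/3<\lambda<3/4$, then $9\lambda^2>\max(4,16\lambda^4)$ and $s_3^2/s^2\to1$. By \eqref{eq:seed}, the share of the seed of the 3-tree has a positive limit. For all other $\lambda$, $s_3^2/s^2\to0$, so the shares in the 3-tree vanish. By symmetry, the shares in the 2-trees are at most $1/h$. Theorem \ref{thm:clt} gives the result in both cases.
\end{proof}

The last two proofs use Edgeworth expansions for independent variables \citep[Section XVI.4]{feller}. First, let $B_k$ be a sum of an even number $k$ of independent uniform signs. Uniformly over odd integers $j$,
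\begin{equation}\label{eq:lattice}
\Pr(B_k>j)=\bar\Phi(j/\sqrt k)+o(k^{-1/2}).
\end{equation}
Second, consider a variable with mean zero, variance one, a density, finite moments of all orders, and third and fourth cumulants $c_3$ and $c_4$. Let $W_k$ be the standardized sum of $k$ independent copies. For fixed $z>0$, as $k\to\infty$,
\begin{equation}\label{eq:smooth}
\frac{k\big(\Pr(|W_k|>z)-2\bar\Phi(z)\big)}{\varphi(z)}\to\frac{c_4}{12}(z^3-3z)+\frac{c_3^2}{36}(z^5-10z^3+15z).
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:ninety}}]
In both settings of (a), $\lambda$ is bounded away from one and, by \eqref{eq:seed}, $b_1$ is positive and can be made arbitrarily small. By Theorem \ref{thm:cross}, there is a single crossing point $z^*$, and it can be made arbitrarily close to $\sqrt3=1.732\ldots$. The 90\% interval has $z=1.644\ldots$ and the 92\% interval has $z=1.750\ldots$. This proves (a).

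For (b), the seeds contribute $\sqrt{b_1}B_k$ to $L_{k,m,\lambda}$, where $B_k$ is the sum of their signs. The other increments have total variance $1-kb_1$, which tends to zero as $\lambda\to1$. Hence $L_{k,m,\lambda}\to B_k/\sqrt k$ in distribution. The two numerical claims follow from $\Pr(|B_3|=3)=1/4$ and $\Pr(|B_4|=4)=1/8$.

Now fix $z>0$. Along even $k$, the sequence $z\sqrt k$ tends to infinity with steps that tend to zero. So for infinitely many even $k$, there is an odd $j$ with $j+\frac12<z\sqrt k<j+1$. For large $k$ of this kind, \eqref{eq:lattice} gives
\[
\Pr(B_k>z\sqrt k)=\Pr(B_k>j)\ge\bar\Phi\Big(z-\frac1{2\sqrt k}\Big)-o(k^{-1/2})>\bar\Phi(z).
\]
Fix such a $k$ and take $\lambda$ close to one.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:skew}}]
The feature $y$ is centered and takes two values with unequal probabilities. After a change of sign, $E_\pi(y^3)>0$. Consider three nodes $\tau_1,\tau_2,\tau_3$ of an $m$-tree, and let $o$ be the node at which the paths between them meet. Conditioning on $X_o$ gives
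\[
E\big(y(X_{\tau_1})y(X_{\tau_2})y(X_{\tau_3})\big)=\lambda^{\sum_id(\tau_i,o)}E_\pi(y^3)\ge\lambda^{\sum_i|\tau_i|}E_\pi(y^3).
\]
Sum over all triples, divide by $s^3$, and let the height tend to infinity. This shows that $EL_{1,m,\lambda}^3\ge b_1^{3/2}E_\pi(y^3)>0$.

Add to the $m$-tree $\lfloor s^2\rfloor$ seeds that have no offspring. The resulting forests have the limit $W=(L_{1,m,\lambda}+Z)/\sqrt2$, where the two terms are independent. The variable $W$ has a density and a nonzero third cumulant. Taking $k$ disjoint copies of these forests gives the limit $W_k$ in \eqref{eq:smooth}. For every sufficiently large $z$, the right side of \eqref{eq:smooth} is positive. For such a $z$ and a large fixed $k$, $\Pr(|W_k|>z)>\Pr(|Z|>z)$, and so \eqref{eq:uniform} fails.
\end{proof}

\end{document}
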